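\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Biomanufacturing Harvest Policies\\ by Sample-Path Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fermentation batch gains protein and impurities at the same time, and it is lost if the impurities reach a limit. Wang, Xie, Martagan, Akcay and van Ravenstein gave conditions under which the optimal harvesting policy has a control limit in the impurity level, and conditions under which the myopic policy is optimal. We derive both results from two elementary inequalities for the harvest reward, applied to batches that share their growth rates. The proof needs no induction on the value function, and it uses normality only to translate the original hypotheses. It also provides a satisfiable replacement for the original control-limit condition, and a bound on the loss caused by negative growth rates, which the original result on the myopic policy neglects.
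\end{abstract}

\section{Introduction}

Many medicines are made by growing cells in a bioreactor. A longer run gives more of the target protein. It also gives more impurities, which are costly to remove and may cause the batch to be rejected. The operator must therefore choose when to harvest, often with little data on the growth rates. Wang et al.~\cite{W} modeled this choice as a Bayesian Markov decision process (MDP) and analyzed its optimal policy.

\subsection{The Structure of Harvesting Policies: Questions and Challenges}

The main structural results of \cite{W} answer two questions. \textit{(1) If harvesting is optimal at one impurity level, is it optimal at every higher level?} \textit{(2) When the growth distributions are known, is it enough to look one period ahead?} Their Propositions~3 and~4 give sufficient conditions for a positive answer to each. We use the numbering of the arXiv version.

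The difficulty is that the protein cap and the failure limit cut every expectation into pieces whose boundaries move with the state. For the first question, \cite{W} establishes monotonicity of the value function by backward induction through the resulting double integrals, and then estimates these integrals again to reach a contradiction. For the second, it uses another backward induction and two further contradiction arguments, each based on explicit lognormal expectations.

\subsection{Contributions}

We compare rewards before taking expectations. Run two batches with the same growth rates, and harvest the cleaner one whenever the dirtier one is harvested. The operating costs cancel, and the cleaner batch gains at least a fixed amount if only the dirtier one fails. This answers question~(1) (Proposition~\ref{prop:limit}). The one-period case of the same comparison is the impurity half of question~(2). The protein half is a one-line slope bound, and a telescoping sum finishes the proof (Proposition~\ref{prop:myopic}). Both inductions, the monotonicity result for the value function and all the double integrals are thus removed. We also give a short derivation of the sensitivity result \cite[Proposition~5]{W}. Our proofs use no result of \cite{W}.

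Two of the original hypotheses need care. The control-limit condition of \cite{W} cannot hold for all pairs of impurity levels, as its statement requires. We therefore prove the comparison pair by pair, under a condition that does hold for all pairs when the failure penalty is large. In addition, the result on the myopic policy treats normal growth rates as non-negative. We prove exact optimality for non-negative rates and an explicit error bound for general rates, and we show that the error need not vanish for normal rates.

\section{Literature Review}

Two lines of research are relevant: MDP models of fermentation, and structural methods for optimal stopping.

In the first, Martagan et al.~\cite{MKM} studied condition-based harvesting with failure risks, and Koca et al.~\cite{Koca} studied bleed--feed decisions. Both take the process model as known. Wang et al.~\cite{W} added Bayesian learning. The model and the results reproved here are theirs, as is the plan of examining the myopic rule separately in the protein and impurity directions. We know of no other proof of these results.

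In the second, the optimality of the one-step look-ahead rule in the \emph{monotone case} goes back to Chow and Robbins~\cite{CR}; see also \cite{CRS} and \cite[Chapter~5]{F}. Our telescoping step is the Doob-decomposition proof of that fact, as presented by Christensen and Irle~\cite{CI}, and we write it out in full. Oh and \"Ozer~\cite{OO} obtained threshold policies by studying the benefit of continuing in place of the value function, and we take the same viewpoint. Coupling two processes and reusing a stopping time is also a standard device; see, for example, Assing et al.~\cite{AJO}. What we add is the observation that, with these tools, the harvesting results depend only on the reward inequalities \eqref{eq:jump} and \eqref{eq:slope} below.

\section{Model}

Section~\ref{sec:process} recalls the growth model of \cite{W}, and Section~\ref{sec:decision} recalls the decision problem. We write $x\wedge y=\min\{x,y\}$ and $\E[W;A]=\E[W\ind_A]$. The standard normal distribution function and density are $N$ and $n$.

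\subsection{Fermentation Process and Learning}\label{sec:process}

The protein and impurity levels evolve as
\[
p_{t+1}=p_tX_t,\qquad i_{t+1}=i_tY_t,
\]
where $X_t,Y_t>0$. The \emph{growth rates} are $\ln X_t$ and $\ln Y_t$, and we abbreviate $(X,Y)=(X_0,Y_0)$. In \cite{W} the rates are independent, with $\ln X_t\sim\mathcal N(\mu_X,\sigma_X^2)$ and $\ln Y_t\sim\mathcal N(\mu_Y,\sigma_Y^2)$, given the four parameters.

Under \emph{perfect information} the parameters are known. Under \emph{model risk} they have normal-inverse-gamma priors. The current posterior, called the \emph{knowledge state}, is updated from the observed growth rates alone, and the predictive law of each rate is a Student $t$-distribution. In both settings, \emph{the law of the sequence $(X_t,Y_t)_{t\ge0}$ does not depend on the starting levels}. Unless stated otherwise, we assume only this property.

\subsection{Decision Model}\label{sec:decision}

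\noindent\underline{Decision Epochs and Policies.} Fix a horizon $\bar T\ge1$, a protein cap $\bar P$ and a failure limit $\bar I$. Harvesting is compulsory at
\[
\zeta=\min\{t:\ p_t\ge\bar P\ \text{ or }\ i_t\ge\bar I\ \text{ or }\ t=\bar T\}.
\]
A harvest time $T$ is \emph{admissible} if it is a stopping time of $\mathcal F_t=\sigma(X_s,Y_s:s<t)$ and $T\le\zeta$. A decision at a later epoch is a decision at epoch $0$ with a shorter horizon and an updated knowledge state. It therefore suffices to state all results at epoch $0$.

\medskip
\noindent\underline{Reward.} Each period of fermentation costs $c_u\ge0$, and harvesting pays
\begin{equation}\label{eq:R}
R(p,i)=\begin{cases}c_0+c_1(p\wedge\bar P)-c_2i,& i<\bar I,\\ -r_f,& i\ge\bar I,\end{cases}
\end{equation}
where $c_0,c_1,c_2>0$ and $r_f>c_2\bar I$. Placing the caps in the reward is equivalent to capping the states, as is done in \cite{W}. Put
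\[
\delta=r_f+c_0-c_2\bar I>0 .
\]
The reward is non-increasing in $i$ and drops by at least $\delta$ at $\bar I$. Its slope in $p$ is $c_1$ until a limit is reached, and zero afterwards. Hence, for $0\le p\le p^+$ and $0\le i\le i^+$,
\begin{align}
R(p,i)-R(p,i^+)&\ \ge\ \delta\,\ind\{i<\bar I\le i^+\},\label{eq:jump}\\
R(p^+,i)-R(p,i)&\ \le\ c_1(p^+-p)\,\ind\{p<\bar P,\ i<\bar I\}.\label{eq:slope}
\end{align}

\noindent\underline{Objective.} With discount factor $\gamma\in(0,1]$ and $(p_0,i_0)=(p,i)$, the aim is to maximize
\[
\rho_{p,i}(T)=\E\Big[\gamma^TR(p_T,i_T)-c_u\sum_{t<T}\gamma^t\Big]
\]
over admissible $T$. This is the MDP of \cite{W} written as a stopping problem. Harvesting is optimal at $(p,i)$ exactly when $\rho_{p,i}(T)\le R(p,i)$ for every admissible $T\ge1$.

\section{Analysis}

Section~\ref{sec:limit} treats the control limit, and Section~\ref{sec:myopic} treats the myopic policy. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} contains two examples about the hypotheses, which the proofs do not use.

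\subsection{Control-Limit Structure of the Optimal Policy}\label{sec:limit}

For $0\le i<i^+<\bar I$, let
\[
B=\{iY<\bar I\le i^+Y\}
\]
be the event that, of two batches started at these levels, only the dirtier one fails in the first period. Our condition on the pair $(i,i^+)$ is
\begin{equation}\label{eq:I}
c_2(i^+-i)\le\gamma\,\delta\Pr(B).
\end{equation}

\begin{proposition}\label{prop:limit}
Fix the knowledge state and $p<\bar P$. If \eqref{eq:I} holds for $(i,i^+)$, then every $T\ge1$ that is admissible from $(p,i^+)$ is admissible from $(p,i)$, and
\begin{equation}\label{eq:compare}
\rho_{p,i^+}(T)-R(p,i^+)\ \le\ \rho_{p,i}(T)-R(p,i).
\end{equation}
In particular, if harvesting is optimal at $(p,i)$, it is optimal at $(p,i^+)$. If \eqref{eq:I} holds for all pairs, there is a threshold $i^\star$ such that harvesting is optimal exactly for $i\ge i^\star$.
\end{proposition}

Under model risk, \eqref{eq:I} holds for all pairs once $r_f$ is large. Indeed, the Student density $f$ of $\ln Y$ is positive and continuous with polynomial tails, so $\kappa=\inf_{u\ge0}e^uf(u)>0$. Then
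\[
\Pr(B)=\int_i^{i^+}f\big(\ln(\bar I/s)\big)\,\frac{ds}{s}\ \ge\ \frac{\kappa(i^+-i)}{\bar I},
\]
and $\gamma\kappa\delta\ge c_2\bar I$ suffices.

The condition used in \cite{W} is
\begin{equation}\label{eq:W3}
c_2(i^+-i)\le\gamma r_f\Pr(B)-\gamma c_1\bar P\Pr(iY<\bar I).
\end{equation}

\begin{corollary}\label{cor:limit}
Consider the problem under model risk.
\begin{itemize}
\item[(i)] Suppose $c_0+c_1\bar P\ge c_2\bar I$. For each pair satisfying \eqref{eq:W3}, optimality of harvesting at $(p,i)$ implies its optimality at $(p,i^+)$.
\item[(ii)] For any cost parameters, if \eqref{eq:W3} holds for all pairs, then harvesting is optimal exactly from some impurity threshold onward.
\end{itemize}
\end{corollary}

Part~(ii) gives \cite[Proposition~3]{W} as printed. It is true for a degenerate reason, since \eqref{eq:W3} always fails when $i^+$ is close to $i$. The substance of that proposition is the pairwise statement~(i). The sign assumption in (i) says that a full batch that has not failed has non-negative value. The proof in \cite{W} relies on this sign when it enlarges the range of integration of the harvest reward at $\bar P$, and Example~1 shows that (i) is false without the assumption. Proposition~\ref{prop:limit} does not need it.

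\subsection{Myopic Policy}\label{sec:myopic}

For $p<\bar P$ and $i<\bar I$, the advantage of harvesting now over harvesting one period later is
\begin{equation}\label{eq:h}
h(p,i)=R(p,i)-\rho_{p,i}(1)=R(p,i)+c_u-\gamma\,\E[R(pX,iY)].
\end{equation}
For normal growth rates we use the standardized distances to the two limits,
\[
a(p)=\frac{\ln(\bar P/p)-\mu_X}{\sigma_X},\qquad b(i)=\frac{\ln(\bar I/i)-\mu_Y}{\sigma_Y}.
\]

\subsubsection{Myopic Policy under Perfect Information}

Here the pairs $(X_t,Y_t)$ are independent and identically distributed, with an arbitrary known joint law. The batch starts at $0<p_0\le\bar P$ and $0<i_0\le\bar I$.

\begin{definition}
The myopic policy harvests at the first epoch $T^m<\zeta$ with $h(p_{T^m},i_{T^m})\ge0$. If there is no such epoch, it harvests at $T^m=\zeta$.
\end{definition}

\begin{proposition}\label{prop:myopic}
(i) Suppose that \eqref{eq:I} holds whenever $i_0\le i<i^+<\bar I$, and that
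\begin{equation}\label{eq:P}
\gamma\,\E[X;\ p_0X<\bar P,\ i_0Y<\bar I]\le1 .
\end{equation}
If the growth rates are non-negative, the myopic policy is optimal. In general, let $\eta$ be the probability that some growth rate within the horizon is negative. Then every admissible $T$ satisfies
\begin{equation}\label{eq:loss}
\rho_{p_0,i_0}(T)-\rho_{p_0,i_0}(T^m)\ \le\ \bar T\,(c_1\bar P+c_2\bar I)\,\eta .
\end{equation}

(ii) For independent normal growth rates, the two conditions of (i) follow from those of \cite[Proposition~4]{W}, namely
\begin{equation}\label{eq:W4a}
p_0\ \ge\ \underline p=\bar P\exp\Big\{-\mu_X-\sigma_X^2-\sigma_XN^{-1}\Big[\frac{e^{-\mu_X-\sigma_X^2/2}}{\gamma N(b(i_0))}\Big]\Big\}
\end{equation}
and, for all $i_0\le i<i^+\le\bar I$,
\begin{align}
\frac{c_2}{\gamma}(i^+-i)\le{}& r_f\big[N(b(i))-N(b(i^+))\big]\notag\\
&-c_2\bar I e^{\mu_Y+\sigma_Y^2/2}\big[N(b(i)-\sigma_Y)-N(b(i^+)-\sigma_Y)\big].\label{eq:W4b}
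\end{align}
Here $\underline p=0$ if the argument of $N^{-1}$ is at least $1$.
\end{proposition}

Proposition~4 of \cite{W} asserts that the myopic policy is optimal under \eqref{eq:W4a} and \eqref{eq:W4b}, with the standing convention that the probability of negative growth is neglected. This is Proposition~\ref{prop:myopic} with $\eta$ neglected. The convention can be made rigorous in two ways, and the proposition covers both. One may keep the normal law, in which case \eqref{eq:loss} holds with
\[
\eta\le\bar T\,[N(-\mu_X/\sigma_X)+N(-\mu_Y/\sigma_Y)].
\]
Example~2 shows that some error term is then necessary. Alternatively, one may take a law with non-negative rates, such as a truncated normal, and evaluate \eqref{eq:I} and \eqref{eq:P} under that law. Optimality is then exact. It also holds from every state reached later, because both conditions persist when $p_0$ and $i_0$ increase.

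For instance, independent standard exponential rates give $\Pr(B)=(i^+-i)/\bar I$ and $\E[X;p_0X<\bar P]=\ln(\bar P/p_0)$. The myopic policy is then optimal whenever $\gamma\delta\ge c_2\bar I$ and $p_0\ge\bar P/e$.

\subsubsection{Myopic Policy under Model Risk}

Under model risk, the myopic policy evaluates \eqref{eq:h} with the predictive laws, which \cite{W} approximates by independent normal laws. Let $\mu_X,\sigma_X,\mu_Y,\sigma_Y$ now denote the parameters of these laws, and put
\[
g(\sigma,z)=\sigma N(z-\sigma)-n(z-\sigma).
\]
The following is \cite[Proposition~5]{W}. An increase in $h$ enlarges the myopic harvest region $\{h\ge0\}$.

\begin{proposition}\label{prop:risk}
Fix $0<p<\bar P$ and $0<i<\bar I$. Then $h(p,i)$ increases in $\mu_Y$ and decreases in $\mu_X$. Moreover, $\partial h/\partial\sigma_Y>0$ if $b(i)>0$ and $g(\sigma_Y,b(i))>0$, while $\partial h/\partial\sigma_X<0$ if and only if $g(\sigma_X,a(p))>0$.
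\end{proposition}

\section{Conclusions}

The harvesting results of \cite{W} rest on two features of the reward: its drop at the failure limit, and the vanishing of its protein slope at either limit. The first gives the control limit. Together they make the one-period advantage of harvesting monotone, which gives the optimality of the myopic policy. Neither argument needs normality or independence between protein and impurity growth.

The conditions remain sufficient conditions only, and they are restrictive where failure is very unlikely. Under the normal law of the case study in \cite{W}, the pair $i=2$, $i^+=3$ has $\Pr(B)<10^{-50}$, so both \eqref{eq:I} and \eqref{eq:W4b} fail for it. Conditions that cover such low impurity levels are a natural subject for further work.

\appendix

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:limit}}

Drive the batches started at $(p,i)$ and $(p,i^+)$ by the same growth rates. They have the same protein path, and the first never has more impurity than the second. So $T$ is admissible for the first batch as well. Harvest both at $T$. Their operating costs agree, and by \eqref{eq:jump} the first harvest reward is at least the second. On $B$ we have $T=1$, and the difference is at least $\delta$. Therefore
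\[
\rho_{p,i}(T)-\rho_{p,i^+}(T)\ \ge\ \gamma\delta\Pr(B)\ \ge\ c_2(i^+-i)\ =\ R(p,i)-R(p,i^+),
\]
which is \eqref{eq:compare}. If harvesting is optimal at $(p,i)$, the right side of \eqref{eq:compare} is non-positive for every such $T$, and hence so is the left side.

If \eqref{eq:I} holds for all pairs, the harvest levels thus form a half-line containing $\bar I$. It remains to check that it contains its endpoint $i^\star$ when $i^\star<\bar I$. Let $T\ge1$ be admissible from $(p,i^\star)$, and let $\zeta_i$ be the compulsory harvest time from $(p,i)$. On each path, $\zeta_i=\zeta_{i^\star}$ for all $i>i^\star$ close enough to $i^\star$. Since $R$ is bounded and right-continuous in the impurity level, letting $i\downarrow i^\star$ in $\rho_{p,i}(T\wedge\zeta_i)\le R(p,i)$ gives $\rho_{p,i^\star}(T)\le R(p,i^\star)$. \qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:limit}}

(i) Harvesting is compulsory if $p=\bar P$, so let $p<\bar P$. Since $B\subseteq\{iY<\bar I\}$, the right side of \eqref{eq:W3} is at most $\gamma(r_f-c_1\bar P)\Pr(B)\le\gamma\delta\Pr(B)$. Thus \eqref{eq:I} holds and Proposition~\ref{prop:limit} applies.

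(ii) As $i^+\downarrow i$, the event $B$ decreases to the empty set, and \eqref{eq:W3} becomes $0\le-\gamma c_1\bar P\Pr(iY<\bar I)$. This is false, so the hypothesis is never met. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:myopic}}

(i) We may assume $\zeta\ge1$. We first show that $h$ is non-decreasing in both variables on $D=[p_0,\bar P)\times[i_0,\bar I)$. For the impurity level, this is \eqref{eq:compare} with $T\equiv1$. For the protein level, \eqref{eq:slope} and \eqref{eq:P} give, for $p<p^+$,
\[
h(p^+,i)-h(p,i)\ \ge\ c_1(p^+-p)\big(1-\gamma\,\E[X;\ pX<\bar P,\ iY<\bar I]\big)\ \ge\ 0 .
\]

Write $h_t=h(p_t,i_t)$ for $t<\zeta$, and $S_t=\sum_{s<t}\gamma^sh_s$ for $t\le\zeta$. Postponing the harvest from $t$ to $t+1$ changes the total reward by an amount whose conditional mean given $\mathcal F_t$ is $-\gamma^th_t$. Since $\{t<T\}\in\mathcal F_t$, summing over $t<T$ yields
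\begin{equation}\label{eq:tele}
\rho_{p_0,i_0}(T)=R(p_0,i_0)-\E[S_T].
\end{equation}
By definition, $h_t<0$ for $t<T^m$. On a path without negative growth rates, the states before $\zeta$ form a non-decreasing sequence in $D$, so $h_t\ge0$ for $T^m\le t<\zeta$. On such a path $T^m$ minimizes $S$, and $S_{T^m}\le S_T$. This proves optimality when $\eta=0$.

On any other path, $R\le c_0+c_1\bar P$ and $R(p_t,i_t)\ge c_0-c_2\bar I$ give $h_t\ge-(c_1\bar P+c_2\bar I)$ for $t<\zeta$. Since $S$ decreases up to $T^m$, it follows that $S_{T^m}-S_T\le\bar T(c_1\bar P+c_2\bar I)$. Taking expectations proves \eqref{eq:loss}.

(ii) Completing the square gives
\begin{equation}\label{eq:square}
e^{\mu+\sigma z}n(z)=e^{\mu+\sigma^2/2}n(z-\sigma).
\end{equation}
Hence the left side of \eqref{eq:P} equals $\gamma e^{\mu_X+\sigma_X^2/2}N(a(p_0)-\sigma_X)N(b(i_0))$, and solving \eqref{eq:P} for $p_0$ gives exactly \eqref{eq:W4a}. Likewise, the right side of \eqref{eq:W4b} equals $\E[r_f-c_2\bar IY;B]$. On $B$ we have $Y\ge\bar I/i^+\ge1$, so this is at most $\delta\Pr(B)$. Thus \eqref{eq:W4b} implies \eqref{eq:I}. \qed

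\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:risk}}

The reward \eqref{eq:R} can be written as
\[
R(p,i)=c_2\bar I-r_f+\big(\delta+c_1(p\wedge\bar P)\big)\ind\{i<\bar I\}-c_2(i\wedge\bar I).
\]
Put $m_X=\E[pX\wedge\bar P]$ and $m_Y=\E[iY\wedge\bar I]$. By independence,
\[
h(p,i)=K-\gamma(\delta+c_1m_X)N(b(i))+\gamma c_2m_Y,
\]
where $K$ does not depend on the four parameters. Now $m_X$ increases in $\mu_X$, $m_Y$ increases in $\mu_Y$, and $N(b(i))$ decreases in $\mu_Y$. This proves the claims about the means.

Write $X=e^{\mu_X+\sigma_XZ}$ with $Z$ standard normal. Then $pX\wedge\bar P$ is Lipschitz in $\sigma_X$ with constant $\bar P|Z|$, so we may differentiate under the expectation. By \eqref{eq:square},
\[
\frac{\partial m_X}{\partial\sigma_X}=p\,\E[ZX;\ Z<a(p)]=p\,e^{\mu_X+\sigma_X^2/2}\,g(\sigma_X,a(p)).
\]
In the same way, $\partial m_Y/\partial\sigma_Y$ has the sign of $g(\sigma_Y,b(i))$. Finally, $N(b(i))$ decreases in $\sigma_Y$ when $b(i)>0$. The remaining claims follow. \qed

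\section{Examples on the Hypotheses}\label{app:examples}

\noindent\textbf{Example 1: the sign assumption in Corollary~\ref{cor:limit}(i).}
Take $\bar T=\bar P=\bar I=c_2=1$, $\gamma=1/2$, $r_f=1.01$, $i=0.45$ and $i^+=0.55$. First let $Y\equiv2.1$ and $c_0=c_1=c_u=0$. Condition \eqref{eq:W3} reads $0.1\le0.505$. At $i$, harvesting pays $-0.45$ and continuing pays $-0.4725$. At $i^+$, harvesting pays $-0.55$ and continuing pays $-0.505$. So harvesting is optimal at $i$ but not at $i^+$. These inequalities are strict. They therefore persist for small positive $c_0,c_1,c_u$ and a Student law for $\ln Y$ concentrated near $\ln2.1$.

\medskip
\noindent\textbf{Example 2: the error term in \eqref{eq:loss}.}
Take independent normal rates with means $0.488$ and standard deviations $0.144$. Let $\gamma=c_0=1$, $c_1=10$, $r_f=880$, $\bar P=30$, $\bar I=50$, $\bar T\ge2$ and $(p_0,i_0)=(20,2)$. Then $p_0>\underline p\approx17.34$. For $2\le i<i^+\le50$ we have $Y<25$ on $B$, and $\Pr(B)/(i^+-i)$ is bounded away from zero. Hence \eqref{eq:W4b} holds for small $c_2>0$.

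Since $\Pr(20X\ge30)>0.7$ and $\Pr(2Y\ge50)<10^{-50}$, we also have $\E[R(20X,2Y)]>R(20,2)$ for small $c_2$. Choose $c_u>0$ so that $h(20,2)=0$. The myopic policy then harvests at once. For $p>\underline p$,
\[
\frac{\partial h}{\partial p}(p,2)=c_1\big(1-\E[X;\ pX<30,\ 2Y<50]\big)>0 .
\]
By continuity, $h<0$ on a non-empty open set $U\subset(0,30)\times(0,50)$, and $(p_1,i_1)$ lies in $U$ with positive probability. Let $T=2$ on that event and $T=1$ otherwise. By \eqref{eq:tele}, $T$ is strictly better than the myopic policy.

\end{document}
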